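\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Av}{\mathbb{E}}
\newcommand{\ent}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\Large\bf The Entanglement Cost of a Voluntary Contract}
\bigskip

{\bf\boldmath
It has long been suggested that entanglement can serve as a contract between the
players of a game. Here we make this precise and find the price. We consider games
with $N$ players and two actions each, run by a trusted referee who has secret
randomness and exchanges one qubit with each player. Participation must be
voluntary: a player who makes a classical move obtains that action, whatever the
others do, except with probability $\eta$. A referee who retains $O(\log(N/\eta))$
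qubits can make any individually rational outcome a coherent Nash equilibrium against
all quantum deviations. For full cooperation in the linear $N$-player Prisoner's
Dilemma, $\lceil\log(2/\eta)\rceil$ qubits suffice, however large $N$ is. Making
every player's action fully conditional on the others' moves costs exactly $N$ ebits
shared with the referee when $\eta=0$. It costs $(1+o(1))\log(1/\eta)$ ebits as
$\eta\to0$ with $N$ large in terms of $\eta$. Classical bits, or entanglement among
the players alone, give no such commitment in the limit $\eta\to0$.}

\bigskip

Many of the dilemmas of game theory disappear when promises can be enforced. If each
player may either act for herself or hand her decision to a mediator, then outcomes
which would otherwise be destroyed by defection become stable \cite{MT,KKLS}. This
requires a new message: besides naming either of her actions, a player must be able
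to say `I sign'. Quantum game theory \cite{EWL} suggests that there may be room for
such a message in the carrier which she already uses. Benjamin and Hayden \cite{BH}
gave each player a single qubit of an entangled state and allowed her every physical
operation on it. They found three- and four-player games with new cooperative
equilibria, and proposed that the entanglement was acting as a contract. Their
examples raise two general questions. Which agreements can entanglement enforce? And
how much entanglement does it take?

Throughout, a {\em game} has $N\ge2$ players with two actions each. An {\em outcome}
is a string $y\in\{0,1\}^N$, and it pays $u_j(y)$ to player $j$. For a distribution
$\mu$ over outcomes we write $u_j(\mu)$ for the expected payoff. By a suitable choice
of her own action, player $j$ can make sure of
\[
v_j=\max_{a\in\{0,1\}}\ \min_{y:\,y_j=a}u_j(y).
\]
We call $\mu$ {\em individually rational} if $u_j(\mu)\ge v_j$ for all $j$. Our
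running example is the linear $N$-player Prisoner's Dilemma, or public goods game,
\begin{equation}\label{PD}
u_j(y)=-y_j+\frac{\beta}{N-1}\sum_{k\ne j}y_k,\qquad \beta>1 .
\end{equation}
Here $1$ means `cooperate'. Defection is dominant and leaves everyone with nothing,
whereas full cooperation would pay $\beta-1$ to each. Logarithms are to base 2, and
$X,Y,Z$ are the Pauli operators.

Our physical model is as follows. A trusted {\em referee} draws a random {\em key}
from a finite set. Depending on the key, he prepares a pure state $\psi$ of $N$
qubits and a finite-dimensional memory $R$. He keeps $R$ and sends one qubit to each
player. She applies any trace-preserving, completely positive map, and returns the
qubit. The referee then makes a key-dependent measurement on everything he holds,
whose result is the outcome $y$. His procedure is public, and only the value of the
key is secret. Following Ref.~\cite{BH}, a {\em coherent equilibrium} is a profile of
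unitaries which is a Nash equilibrium against all such maps. It is {\em strict} if
every other map lowers the deviator's payoff.

The resource we count is the entanglement between the referee and the players,
\[
\ent=\Av\,S(R)\ \text{ebits},
\]
where $S$ is the von Neumann entropy and $\Av$ always denotes the average over keys
\cite{mixed}. A memory of $m$ qubits has $\ent\le m$. Entanglement among the players'
own qubits is free.

The classical moves are $X^0=I$ and $X^1=X$. Two requirements tie the model to the
original game. The referee is {\em faithful} if the outcome is certainly $a$ whenever
every player $j$ makes a classical move $X^{a_j}$. This is the usual requirement
\cite{EWL,BH,OSI}. He is {\em $\eta$-voluntary}, where $0\le\eta\le\frac12$, if for
every player $j$ and each $a\in\{0,1\}$,
\[
\Pr[\,y_j\ne a\,]\le\eta\quad\text{when $j$ plays $X^a$, whatever joint operation the
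others perform.}
\]
This second requirement separates a contract from coercion, and $\eta$ may be thought
of as the chance of a successful forgery. It implies that each player's equilibrium
payoff is at least $v_j$, less $\eta$ times the range of her payoffs. Up to this
error, individually rational outcomes are therefore the most that one could hope to
enforce.

Earlier quantizations do not meet the second requirement. In the circuit of
Ref.~\cite{BH}, one player who applies $Z$ reverses the actions of all her classical
opponents. Chen, Hogg and Beausoleil \cite{CHB} applied circuits of this kind to the
public goods game. They obtained half of the possible surplus with one qubit per
player, and nearly all of it with $N-1$ qubits per player and $N(N-1)/2$ entangled
pairs, in both cases by mixed strategies. Van Enk and Pike \cite{vEP} objected that
quantum solutions can be copied by adding a move to the classical game, and pointed
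to the amount of communication as a meaningful basis for comparison. We adopt that
basis, holding the communication at one carrier per player in each direction. The
obvious way to make room for a signature is then dense coding \cite{BW}, which spends
an ebit on every signatory. We will see that this is optimal when $\eta=0$, and very
far from optimal otherwise. To our knowledge, neither the logarithmic construction
below nor the lower bounds on $\ent$ have appeared before.

We begin with what can be enforced. The players sign by applying $Z$.

\begin{theorem}\label{folk}
Let $0<\eta\le\frac12$, and take any game with two actions per player. In each of the
following cases there is a faithful, $\eta$-voluntary referee with a memory of $m$
qubits, for whom $(Z,\dots,Z)$ is a coherent equilibrium with outcome distribution
$\mu$.

(a) $\mu$ is individually rational, and $m=\lceil\log(2(N+1)^2/\eta)\rceil$. The
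equilibrium is strict if $u_j(\mu)>v_j$ for all $j$.

(b) There is a default outcome $z$ with $u_j(\mu)\ge\max_a u_j(a,z_{-j})$ for all $j$,
and $m=\lceil\log(2/\eta)\rceil$.

In both cases a memory of $N$ qubits achieves $\eta=0$.
\end{theorem}

The terms of these contracts are classical, of the kind studied in
Refs.~\cite{MT,KKLS}. The task is to verify $N$ signatures with a few qubits. We use
the fact that local phase flips on a GHZ state add up in a single phase, as in
distributed dense coding and dense network coding \cite{network}. We combine this
with secret hashing and a quantum one-time pad, as in quantum authentication
\cite{auth}. The proof has five steps, in which arithmetic on strings is modulo 2.

\begin{enumerate}
\item {\em The circuit.} Fix $z\in\{0,1\}^N$. The key consists of an $m\times N$
binary matrix $M$ and an independent, uniformly random Pauli string $P$ on the
players' qubits. Using CONTROL-NOT gates from the memory to those qubits, the referee
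prepares
\[
2^{-m/2}\sum_{d\in\{0,1\}^m}\ket{d}_R\,\ket{M^{T}d}.
\]
He applies $e^{i\pi X/4}$ to each qubit with $z_j=1$, then applies $P$, and sends the
qubits out. On their return he undoes $P$, the rotations and the CONTROL-NOT gates.
He measures the players' qubits in the $Z$ basis and the memory in the $X$ basis.

Suppose that each player applies $X^{a_j}Z^{b_j}$. Conjugation by $P$ changes only a
sign. Conjugation by the rotation fixes $X$ and turns $Z$ into a multiple of $XZ$. The
phase flips multiply the term $d$ by $(-1)^{d\cdot Mb}$. So the referee learns exactly
the two strings
\[
w=(a_j+z_jb_j)_{j=1}^N\qquad\text{and}\qquad Mb .
\]

\item {\em General operations.} Expand the Kraus operators of an arbitrary joint
operation in Pauli strings, as $\sum_Q\alpha_{iQ}Q$. The average over $P$ removes all
cross terms, and the referee makes no other use of $P$. The operation is therefore
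equivalent to playing $Q$ with probability $\sum_i|\alpha_{iQ}|^2$, {\em independently
of $M$}. A player who applies a Pauli operator has that operator in every such $Q$.
Hence we need only consider Pauli moves.

\item {\em Signatures.} Fix a list of $L$ nonzero strings, the signing patterns which
the referee will recognize, and let $m=\lceil\log(2L^2/\eta)\rceil$. Draw $M$
uniformly, subject to the condition that the listed strings have distinct nonzero
images. An unconditioned $M$ fails this condition with probability at most
$\binom{L+1}{2}2^{-m}\le\frac12$.

If $Mb=Mb'$ for a listed $b'$, the referee treats the players with $b'_j=1$ as
signatories. He chooses their actions according to the terms of the contract, which
may depend on $b'$ and $w$. Every other player is given $y_j=w_j$. If there is no
such $b'$, then $y=w$.

When all moves are classical we have $b=0$ and $y=w=a$, so the referee is faithful. A
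player with $b_j=0$ has $w_j=a_j$, and can be overruled only if $b$ is mistaken for a
different listed string. This never happens if $b$ is itself listed. Otherwise it has
probability at most $2L\,2^{-m}\le\eta$, where the factor 2 allows for the
conditioning. So the referee is $\eta$-voluntary, whatever the terms. If instead
$m=N$ and $M$ is the identity, he is never mistaken.

\item {\em Case (a).} Take $z=0$. List the all-ones string $\mathbf 1$ and the $N$
strings with a single zero. If $(b',w)=(\mathbf 1,0)$, draw $y$ from $\mu$. If
$(b',w)$ differs from $(\mathbf 1,0)$ only at position $j$, set $y_j=w_j$ and choose
the other actions to minimize $u_j$. In all other cases let $y=w$. A player who
replaces $Z$ by $I$, $X$ or $Y$ is identified with certainty, and receives at most
$v_j\le u_j(\mu)$. Any map other than conjugation by $Z$ gives positive weight to one
of these three moves, which proves strictness.

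\item {\em Case (b), the unanimous contract.} List only $\mathbf 1$. If it is
recognized and $w=z$, draw $y$ from $\mu$. Otherwise let $y=w$. When any set of
players deviates, the result is a mixture of $\mu$ and of outcomes in which all the
other players follow $z$. By hypothesis, a single deviator cannot gain.
\hfill$\square$
\end{enumerate}

For the Dilemma (\ref{PD}), apply case (b) with universal defection as the default
and universal cooperation as $\mu$. A memory of 31 qubits gives $\eta<10^{-9}$, for
{\em any} number of players. Moreover, no coalition can raise its total payoff, since
with the outsiders defecting its members average at most $\beta-1$.

Is the entanglement really doing the work? To answer this we need a measure of what a
contract provides. Fix a strategy for player $j$. Define her {\em commitment} $p_j$ as
the difference between the largest and smallest values of $\Pr[y_j=1]$, over all joint
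operations of the other players. It measures how far her action has been made
conditional on their behavior. Let $\bar p$ be the mean of the $p_j$.

Commitment is needed for cooperation. Consider any Nash equilibrium of (\ref{PD})
under an $\eta$-voluntary referee, and let $c_j=\Pr[y_j=1]$. By switching to $I$,
player $j$ saves at least $c_j-\eta$, and lowers each other $c_k$ by at most $p_k$.
Hence $c_j-\eta\le\frac{\beta}{N-1}\sum_{k\ne j}p_k$, and the expected fraction $c$ of
cooperators obeys
\begin{equation}\label{coop}
c\le\beta\bar p+\eta .
\end{equation}

Now suppose that player $j$'s carrier is a classical bit. Any strategy amounts to
looking at the bit and choosing, perhaps at random, whether to flip it ($a=1$) or not
($a=0$). Comparison with the two constant strategies shows that the events
$\{a=0,y_j=1\}$ and $\{a=1,y_j=0\}$ each have probability at most $\eta$. So
$\Pr[y_j=1]$ is within $\eta$ of $\Pr[a=1]$, which the others cannot influence, and
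$p_j\le2\eta$. By (\ref{coop}), a classical referee can obtain full cooperation only
by giving a larger alphabet to a fraction $1/\beta-O(\eta)$ of the players. For fixed
$\beta$ and small fixed $\eta$, a {\em constant} number of ebits thus replaces extra
communication from $\Omega(N)$ players.

Could a cleverer quantum referee manage with still less? He might use partially
entangled states, secret bases, or elaborate entanglement among the players, and the
players might sign with non-unitary operations. Our main result shows that none of
this changes the leading-order cost.

\begin{theorem}\label{cost}
Consider any $\eta$-voluntary referee, faithful or not, who exchanges one qubit with
each player, and any strategies for the players. Write $\Lambda=\log(1/\eta)$.

(a) If $\eta=0$, then $\ent\ge N\bar p$.

(b) For every $\ell\in\{1,\dots,N\}$ we have
$\bar p\le 4\ent/\ell+7\cdot2^{\ell}\sqrt\eta$.

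(c) For each sufficiently small $\eta>0$ there is an $N_0(\eta)$ such that, if
$N\ge N_0(\eta)$, then
\[
\ent\ge\bar p\,\Lambda-O(\log\Lambda),
\]
with an absolute implied constant.
\end{theorem}

Parts (a) and (c) are tight. Take the unanimous contract with $\mu$ concentrated on
the complement of $z$. A signatory receives $1-z_j$ if all the others sign, and $z_j$
if one of them plays $Y$ instead, so $p_j=1$. Let the referee use this contract with
probability $q$, and otherwise use no memory and announce $y=w$. Then $\bar p=q$, at a
cost of $qN$ when $\eta=0$, and at most $q(\Lambda+2)$ when $\eta>0$.

Part (b) covers the intermediate values of $N$. Choosing
$\ell=\min\{N,\lceil\Lambda/4\rceil\}$ gives
\[
\bar p\le\frac{16\,\ent}{\min\{N,\Lambda\}}+14\,\eta^{1/4}.
\]
Choosing $\ell=1$ shows that $\ent=0$ forces $\bar p\le14\sqrt\eta$. So a circuit like
that of Ref.~\cite{BH}, in which the referee retains nothing, cannot be turned into a
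voluntary contract by any choice of entangling gate.

The idea of the proof is that a signature which leaves little trace in the memory can
be forged by the other players. As in the attack on quantum bit commitment \cite{MLC},
an operation on their qubits imitates an operation on hers. The difficulty is that
this operation depends on the key, which the forgers do not know. Steps 1 and 2 below
are common to all three parts. We use the standard entropy inequalities freely
\cite{NC}, and write $h$ for the binary entropy, which satisfies
$4x(1-x)\le h(x)\le2\sqrt{x(1-x)}$.

\begin{enumerate}
\item {\em Forgery without the key.} Fix a player $j$. Let $\Pi_\pm$ project her
qubit onto the eigenstates $\ket\pm$ of $X$, and write
$\psi=\ket+\psi_++\ket-\psi_-$. Fix a set $\mathcal Q$ of Pauli strings on the other
players' qubits. For each key let $V_+$ and $V_-$ be linear combinations of members of
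$\mathcal Q$, each having coefficients whose squared moduli sum to at most $\gamma$.
Put
\[
r_j=\sum_{\tau=\pm}\|\psi_{-\tau}-V_\tau\psi_\tau\|^2 .
\]
We claim that
\begin{equation}\label{forge}
p_j\le\Av\,r_j+6\sqrt{\eta\,(1+\gamma|\mathcal Q|)} .
\end{equation}

Take the two operations of the others which attain the extremes in the definition of
$p_j$. Pull the measurement operator for $y_j=1$ back through them, to obtain
key-dependent operators $0\le\Omega,\Omega'\le I$. Let $\Delta=\Omega-\Omega'$, so that
$\|\Delta\|\le1$. Write $j$'s strategy as an isometry
$T\ket\sigma=\sum_\tau\ket\tau\,t_{\tau,\sigma}$, where the $t_{\tau,\sigma}$ are
vectors in her ancilla with $\sum_\tau\|t_{\tau,\sigma}\|^2=1$. Then
$p_j=\Av\bra{T\psi}\Delta\ket{T\psi}$.

The others may precede their operation by any fixed $Q\in\mathcal Q\cup\{I\}$. Since
the referee is $\eta$-voluntary and $\Omega^2\le\Omega$, we have
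$\Av\|\Omega Q\psi\|^2\le\eta$ and $\Av\|(I-\Omega)QX_j\psi\|^2\le\eta$, and likewise
for $\Omega'$. Hence
\begin{equation}\label{small}
\Av\sum_\tau\|\Delta Q\Pi_\tau\psi\|^2
=\tfrac12\,\Av\sum_{a=0,1}\|\Delta QX_j^a\psi\|^2\le4\eta .
\end{equation}
Now split $T\psi=\phi+\xi$, where
\[
\phi=\sum_\tau\big(t_{\tau,\tau}\otimes\Pi_\tau\psi
 +t_{\tau,-\tau}\otimes V_\tau\Pi_\tau\psi\big),\qquad
\xi=\sum_\tau t_{\tau,-\tau}\otimes\ket\tau(\psi_{-\tau}-V_\tau\psi_\tau).
\]
Clearly $\|\xi\|^2\le r_j$. Apply the Cauchy--Schwarz inequality to the four terms of
$\phi$, and then to the expansion of $V_\tau$. This removes the key-dependent
coefficients, and (\ref{small}) gives
$\Av\|\Delta\phi\|^2\le8\eta(1+\gamma|\mathcal Q|)$. Finally,
\[
\bra{T\psi}\Delta\ket{T\psi}
=\bra\xi\Delta\ket\xi+\bra{T\psi}\Delta\ket\phi+\bra\phi\Delta\ket\xi
\le r_j+(1+\sqrt{r_j})\,\|\Delta\phi\| .
\]
If $\Av r_j>1$ then (\ref{forge}) is trivial. Otherwise it follows by averaging and
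Cauchy--Schwarz, since $2\sqrt8<6$.

\item {\em What voluntariness says about entropy.} Let $s_j$ be the result of
measuring $X_j$ on $\psi$, and let $O_j$ denote the other players' qubits. Even if the
others reset their qubits, the referee can tell the state $\rho^{jR}$ from
$X_j\rho^{jR}X_j$ with average error at most $\eta$. The Holevo information of this
pair is $S(s_jR)-S(jR)$, which equals $S(s_j|O_j)$ because $\psi$ is pure. It is also
at most $1-S(j|R)$. The inequalities of Holevo and Fano, with the concavity of $h$,
therefore give
\begin{equation}\label{fano}
\Av\,S(s_j|O_j)\ge1-h(\eta),\qquad \Av\,S(j|R)\le h(\eta).
\end{equation}
Let $K$ be a set of $\ell$ players and $K^c$ the remaining players, and put $C=K^cR$.
The chain rule and data processing give $S(s_K|K^c)\ge\sum_{j\in K}S(s_j|O_j)$.
Conditioning also on $R$ lowers the entropy by at most $2S(R)$. Thus
\begin{equation}\label{hidden}
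\Av\sum_{j\in K}S(s_j|C)\ \ge\ \Av\,S(s_K|C)\ \ge\ \ell\,(1-h(\eta))-2\ent .
\end{equation}
If $K$ contains all the players, then $2\ent$ may be replaced by $\ent$, because the
mutual information between $R$ and a classical variable is at most $S(R)$.

\item {\em Part (b).} For $j\in K$, let $A_\pm$ be the reduced operators of
$\psi_\pm$ on $C$, and let $f=\|\sqrt{A_+}\sqrt{A_-}\|_1$. By Uhlmann's theorem there
is a unitary $V_+$ on $K\setminus\{j\}$ with $\bra{\psi_-}V_+\ket{\psi_+}=f$. Taking
$V_-=V_+^\dagger$ gives $r_j=2(1-2f)$.

There is a measurement of $C$ whose outcome weights $a_\pm(o)$ on $A_\pm$ satisfy
$\sum_o\sqrt{a_+(o)a_-(o)}=f$ \cite{NC,FvdG}. Measuring cannot lower the conditional
entropy, so the upper bound on $h$ gives
\begin{equation}\label{fid}
S(s_j|C)\le2f .
\end{equation}
By (\ref{hidden}), the mean of $\Av r_j$ over $j\in K$ is at most
$2h(\eta)+4\ent/\ell$. Apply (\ref{forge}) with all Pauli strings on
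$K\setminus\{j\}$, so that $|\mathcal Q|=4^{\ell-1}$ and $\gamma=1$. Average over $K$.
Part (b) follows, because
$2h(\eta)+6\sqrt{\eta(1+4^{\ell-1})}\le7\cdot2^\ell\sqrt\eta$.

\item {\em Part (a).} Let $K$ contain all the players, so that $C=R$, and let $P_\pm$
project onto the support of $A_\pm$. When $\eta=0$, the operators $V_\tau$ in
(\ref{forge}) may be arbitrary. The vectors $V_\tau\psi_\tau$ then fill the range of
$I\otimes P_\tau$, so we can arrange $V_\tau\psi_\tau=P_\tau\psi_{-\tau}$. This gives
$r_j=1-\tr A_+P_--\tr A_-P_+$. We claim that
\begin{equation}\label{jordan}
S(s_j|R)\le\tr A_+P_-+\tr A_-P_+ .
\end{equation}
By Jordan's lemma, $R$ is an orthogonal sum of subspaces which are invariant under
$P_+$ and $P_-$, and on each of which both have rank at most one. Measure which
subspace is occupied; this cannot lower the left side. A subspace on which either
projector vanishes contributes zero to both sides.

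In any other subspace, $s_j$ is encoded in two pure states with some overlap
$x\in[0,1]$. Per unit probability, it contributes $x^2$ to the right side. Its
conditional entropy is concave and symmetric in the prior of $s_j$, so is at most the
value for equal priors, namely $1-h(\frac{1-x}2)\le x^2$. This proves (\ref{jordan}).
Hence $\sum_jp_j\le N-\Av\sum_jS(s_j|R)\le\ent$, by the last sentence of step 2.
\end{enumerate}

Part (c) needs a more economical forgery, since guessing a unitary on $\ell$ qubits
loses too much. We will use single-qubit operators only, spread over all the other
players. We may assume that $\ent\le\Lambda$. Set
\[
\epsilon=1/\Lambda,\qquad\theta=\eta\Lambda^2,\qquad\ell=\lceil4\Lambda^3\rceil .
\]
From now on $K$ is a uniformly random set of $\ell$ players, and
$\langle\cdot\rangle_K$ is the average over it. The symbol $o(1)$ denotes a quantity
which tends to zero as $N\to\infty$ with $\eta$ fixed, uniformly over all referees and
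keys.

\begin{enumerate}\setcounter{enumi}{4}
\item {\em A separable approximation.} For each key, let $\rho$ be the state of the
players' qubits. There is a mixture of product states
$\sigma=\sum_\lambda\omega_\lambda\bigotimes_k\sigma_k^\lambda$ with
\begin{equation}\label{dF}
\big\langle\|\rho^K-\sigma^K\|_1\big\rangle_K=o(1).
\end{equation}
This is the de Finetti theorem without symmetry of Brand\~ao and Harrow \cite{BrH},
and we recall the argument. Measure the qubits in random order with a fixed
informationally complete four-outcome measurement. Let $H_t$ be the entropy of outcome
$t+1$, given the order and the first $t$ outcomes. The $H_t$ lie in $[0,2]$ and are
non-increasing, so $H_t-H_{t+\ell}=O(\ell/\sqrt N)$ for some $t\le\sqrt N$.

Let $\lambda$ record the first $t$ positions and outcomes. Let $\sigma_k^\lambda$ be
the conditional state of qubit $k$, chosen arbitrarily if $k$ is among those
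positions. Given $\lambda$, the relative entropy between the law of the next $\ell$
outcomes and the product of its marginals averages at most
$\ell(H_t-H_{t+\ell})=o(1)$. Pinsker's inequality and informational completeness turn
this into a bound on the trace distance between the conditional state and the product
of its marginals, with a constant depending only on $\ell$. Since $K$ misses the first
$t$ positions with probability $1-o(1)$, we obtain (\ref{dF}).

\item {\em The forgery.} Let $G_k=2\ket+\bra-=Z_k-iY_k$ on qubit $k$, and let
$g_k(\lambda)=\tr\sigma_k^\lambda G_k$, so that $|g_k|\le1$. Form the vector
$n(\lambda)=g(\lambda)/\sqrt N\in\mathbb C^N$ and the matrix
$\Gamma=\sum_\lambda\omega_\lambda\,n(\lambda)n(\lambda)^\dagger$. Let $\Theta$
project onto the eigenvectors of $\Gamma$ with eigenvalue at least $\theta$. Since
$0\le\Theta\le\Gamma/\theta$ and $\Gamma_{jj}\le1/N$, we have
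\begin{equation}\label{entries}
\sum_k|\Theta_{jk}|^2=\Theta_{jj}\le\frac1{\theta N},\qquad
|\Theta_{jk}|\le\frac1{\theta N}.
\end{equation}
For player $j$ take $V_+=\sum_{k\ne j}\Theta_{jk}G_k$ and $V_-=V_+^\dagger$. Here
$\mathcal Q=\{Y_k,Z_k:k\ne j\}$ and $\gamma=2/(\theta N)$. Thus
$\gamma|\mathcal Q|\le4/\theta$, and the last term of (\ref{forge}) is $O(1/\Lambda)$.

Expanding the squares in $r_j$ gives
\[
r_j=1-2\operatorname{Re}\tr\rho\,G_j^\dagger V_+
 +\tr\rho\,(\Pi_+V_+^\dagger V_++\Pi_-V_+V_+^\dagger).
\]
By (\ref{entries}), the terms with a repeated index total $o(1)$. The rest are
expectations on two or three distinct qubits, with coefficients $O(1/(\theta N))$ and
$O(1/(\theta N)^2)$ respectively. On averaging over $j$, (\ref{dF}) therefore lets us
replace $\rho$ by $\sigma$ at a cost $o(1)$. In the product state $\lambda$ the
expression is $1-2\operatorname{Re}\,\overline{g_j}(\Theta g)_j+|(\Theta g)_j|^2+o(1)$,
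whose mean over $j$ is $1-\|\Theta n\|^2+o(1)$. So (\ref{forge}) becomes
\begin{equation}\label{two}
\bar p\le\Av\sum_\lambda\omega_\lambda\big(1-\|n\|^2\big)
+\Av\sum_\lambda\omega_\lambda\|(I-\Theta)n\|^2+O(1/\Lambda)+o(1).
\end{equation}

\item {\em The first term of (\ref{two}) is negligible.} Because $\psi$ is pure,
$S(s_K|C)=S(s_K)-S(K)$. This is the relative entropy between $\rho^K$ and its
dephasing in the $X$ basis. As a function of $\rho^K$ it is continuous, convex, and
additive on product states. For the single qubit $\sigma_k^\lambda$ it is at most
$|g_k|$, by (\ref{fid}) applied to a purification, for which $2f=|g_k|$. Combining
(\ref{hidden}) with (\ref{dF}) gives
\[
\Av\sum_\lambda\omega_\lambda\,\frac1N\sum_k|g_k(\lambda)|
\ge1-h(\eta)-2\ent/\ell-o(1).
\]
Since $1-|g_k|^2\le2(1-|g_k|)$, the first term of (\ref{two}) is at most
$2h(\eta)+4\ent/\ell+o(1)$, which is $O(1/\Lambda)+o(1)$.

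\item {\em The second term requires entropy.} Call $\lambda$ {\em rare} if
$\|(I-\Theta)n(\lambda)\|>2\epsilon$, and let $W$ be the total weight of the rare
$\lambda$. The second term of (\ref{two}) is at most $\Av W+4\epsilon^2$.

Fix a rare $\lambda$, and let $e$ be the unit vector along $(I-\Theta)n(\lambda)$.
Then $e^\dagger\Gamma e\le\theta$. Every $\lambda'$ with
$\|n(\lambda')-n(\lambda)\|\le\epsilon$ has $|e^\dagger n(\lambda')|\ge\epsilon$, so
these $\lambda'$ have total weight at most $\theta/\epsilon^2=\eta\Lambda^4$. For any
other $\lambda'$, we use the Bloch vector bound
\[
0\le\tr\sigma_k^\lambda\sigma_k^{\lambda'}
\le1-\tfrac14|g_k(\lambda)-g_k(\lambda')|^2 .
\]
These overlaps have mean at most $1-\epsilon^2/4$ over $k$. By Maclaurin's inequality,
their product over $k\in K$ averages at most $(1-\epsilon^2/4)^\ell\le\eta$. Writing
$\sigma^{K,\lambda}=\bigotimes_{k\in K}\sigma_k^\lambda$, we conclude that
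\[
\big\langle\tr\sigma^{K,\lambda}\sigma^K\big\rangle_K\le\eta\,(\Lambda^4+1)
\quad\text{for every rare }\lambda .
\]
By Jensen's inequality,
\[
S(\sigma^K)=-\sum_\lambda\omega_\lambda\tr\sigma^{K,\lambda}\log\sigma^K
\ge\sum_\lambda\omega_\lambda\log\frac1{\tr\sigma^{K,\lambda}\sigma^K},
\]
and every term of the last sum is non-negative. Keep the rare terms and apply Jensen's
inequality to the average over $K$. With (\ref{dF}) and the continuity of entropy,
this gives
\begin{equation}\label{lowS}
\langle S(K)\rangle_K\ge W\big(\Lambda-\log(\Lambda^4+1)\big)-o(1).
\end{equation}

\item {\em That entropy must come from the memory.} Strong subadditivity gives
$S(K|R)\le\sum_{j\in K}S(j|R)$. So $\Av S(KR)\le\ent+\ell h(\eta)$, by (\ref{fano}).
For disjoint sets $K$ and $K'$, weak monotonicity gives
$S(K)+S(K')\le S(KR)+S(K'R)$. Averaging over disjoint pairs of $\ell$-sets, we find
\[
\Av\langle S(K)\rangle_K\le\ent+\ell h(\eta)=\ent+O(1).
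\]
Together with (\ref{lowS}) and $\ent\le\Lambda$, this yields
$\Av W\le(\ent+O(\log\Lambda))/\Lambda+o(1)$. Insert this in (\ref{two}), and choose
$N_0(\eta)$ so that the $o(1)$ terms total at most $1/\Lambda$. Part (c) follows.
\hfill$\square$
\end{enumerate}

We can now say how much cooperation a given amount of entanglement will buy.

\begin{theorem}\label{dilemma}
Fix $\beta>1$ in the Dilemma (\ref{PD}). Let $c^*$ be the supremum of the expected
fraction of cooperators, over all Nash equilibria of all faithful $\eta$-voluntary
referees who exchange one qubit with each player and use at most $\ent$ ebits. Then
\[
c^*=\min\{1,\ \beta\ent/N\}\qquad\text{if }\eta=0 .
\]
If $\eta>0$ is sufficiently small and $N\ge N_0(\eta)$, then with
$\Lambda=\log(1/\eta)$,
\[
c^*=\min\{1,\ \beta\ent/\Lambda\}+O(\log\Lambda/\Lambda),
\]
where the implied constant depends only on $\beta$.
\end{theorem}

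The upper bounds are (\ref{coop}) combined with Theorem~\ref{cost}. For the lower
bounds, take a target $c\le1$ and put $q=c/(\beta(1-\eta))$. For small $\eta$ we have
$q\le c$. The referee secretly chooses one of three procedures. With probability $q$
he uses the unanimous contract, with $z=0$ and $\mu$ concentrated on $\mathbf 1$. With
probability $c-q$ he uses no memory, takes $z=\mathbf 1$ and announces $y=w$. With
probability $1-c$ he does the same with $z=0$. He is faithful and $\eta$-voluntary,
and if everyone signs then the expected fraction of cooperators is $c$.

Again only Pauli deviations matter. A player who switches to $X$ gains
$-q\beta-(1-c)\le0$. One who switches to $Y$ gains $-q\beta+(c-q)-(1-c)\le0$. One who
switches to $I$ escapes notice in the first procedure with probability at most $\eta$,
so she gains at most
\[
(c-q)-q(1-\eta)(\beta-1)\le c-q\beta(1-\eta)=0 .
\]
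Signing is therefore a coherent equilibrium. It uses $qN$ ebits when $\eta=0$, and at
most $q(\Lambda+2)$ otherwise. Choosing the largest affordable $c$ completes the
proof. \hfill$\square$

To conclude, entanglement can act as a voluntary contract in every game with two
actions per player, and it can enforce every individually rational agreement without
enlarging the players' messages. The entanglement which matters is that shared with
the referee. If forgery must be impossible, each signature costs one ebit. If a small
risk $\eta$ is tolerated, about $\log(1/\eta)$ ebits serve any number of signatories,
and a large population cannot do with substantially fewer. The advantage is one of
communication: a classical mediator with a third symbol from every player can enforce
the same agreements. As with such mediators, the referee must be trusted and told the
terms in advance, and the cooperative equilibrium need not be the only one. Two
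questions which we leave open are whether the $\log N$ in Theorem~\ref{folk}(a) is
necessary, and what a signature costs when players have more than two actions.

\begin{thebibliography}{99}
\bibitem{mixed} A mixed preparation is covered by adding the label of a pure-state
decomposition to the key. Our lower bounds then apply to its entanglement of
formation.
\end{thebibliography}

\end{document}
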